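# Prices Break Ties: Minimax Regret Below $\sqrt T$ for Cost-Aware Prompt Assignment with Continuous Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

PromptWise (Hu, Pick, Leung and Farnia, 2025) learns to assign prompts to priced generative models that may be retried. Under a logistic success model, it has a regret guarantee of $\widetilde O(d\sqrt T)$. We determine how far this can be improved when embeddings are diffuse, for example when they have a bounded density. The prices and the parameter bound $S$ are fixed and satisfy mild conditions, and the round budget is at least logarithmic in $T$. For linear logits without an intercept and $T\gtrsim d^6$, the minimax regret is
$$\widetilde\Theta(\sqrt{dT}),\qquad \widetilde\Theta(d^{3/5}T^{2/5}),\qquad\text{or}\qquad \widetilde\Theta(d^{2/3}T^{1/3}),$$
according as the smallest ratio of two prices equals $1$, lies strictly between $1$ and an explicit threshold, or exceeds it. The threshold increases to $2$ as $S$ grows. We also treat the RBF-kernel model with bounded context density and no price ratio equal to $1$ or $2$. There the norm bound enters the exponent: for fixed large $S$ and $T\to\infty$, the minimax regret is $T^{1/2-\Theta(S^{-4/d})}$.

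## 1 Introduction

A user who can verify answers may resubmit a prompt until some model solves it, paying for every call. Hu et al. (2025) formalize this as the cost-aware contextual multi-armed bandit (CA-CMAB). They show that an informed user either gives up or repeatedly calls the model with the least price per success. They also bound the regret of a variant of their PromptWise algorithm by $\widetilde O(d\sqrt T)$. Is $\sqrt T$ the true cost of learning in this problem?

The usual $\sqrt T$ lower bound makes two arms almost tied on a constant fraction of the contexts. With equal prices this is easy, since the two arms can have almost the same parameter. With unequal prices and continuously distributed embeddings, it can be impossible for every choice of parameters.

Take two models with prices $c$ and $\rho c$, where $\rho>1$, and move the embedding along a ray from the origin. At the origin both logistic models succeed half of the time, so the cheaper one wins. Further along, their prices per success may cross or touch, but they cannot agree on an interval. A touching point is harder to learn than a crossing. It turns out to occur only where both models succeed more than half of the time, which requires $\rho<2$. For the prices 1.37 and 1.60 in the experiments of Hu et al., it occurs at success probabilities of about $0.72$ and $0.84$.

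We turn this picture into matching lower and upper bounds. All of them assume the price and budget conditions of Section 3.

- For diffuse contexts and linear logits without an intercept, we find the minimax regret in $d$ and $T\gtrsim d^6$ up to logarithms, except at one boundary price ratio. The exponent of $T$ is $1/2$, $2/5$ or $1/3$ (Theorem 1).
- For large $S$, the exponents $2/5$ and $1/3$ are optimal for every individual bounded density, with the transition at price ratio $2$. With intercepts, and slopes of norm at least one, the exponent is $2/5$ for all distinct prices (Theorem 2).
- For the RBF model behind PromptWise-KLR, with bounded density and no price ratio equal to $1$ or $2$, the optimal exponent falls below $1/2$ by an amount of order $S^{-4/d}$ for large $S$ (Theorem 3).

## 2 Related Work

**Cost-aware prompt assignment.** The closest work is Hu et al. (2025), which gives no lower bound and no guarantee for its kernel method. Belloni, Chen and Wei (2026) obtain $\widetilde O(\sqrt T)$ regret in a related model where each API is called at most once per prompt. We know of no earlier result for these models in which price ratios determine the exponent of $T$.

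**Logistic and kernel contextual bandits.** The rate $\sqrt{dT}$ is classical for finitely many arms (Auer, 2002; Chu et al., 2011), and we include the equal-price case only for comparison. Bae and Lee (2026) attain $\widetilde O(\sqrt{dT}+d^{5/2})$ for logistic rewards by combining Auer's layers with a pilot sample and a one-step correction. Our learner adapts their design, and we claim no novelty for it. For the RBF kernel, Valko et al. (2013) give $\widetilde O(\sqrt T)$ with one pull per context.

**Margin conditions.** Faster rates are known when near-ties are assumed to be rare (Goldenshluger and Zeevi, 2013; Bastani, Bayati and Khosravi, 2021). The conversion of a margin exponent $\gamma$ into regret $T^{1/(2+\gamma)}$ appears in selective sampling (Dekel, Gentile and Sridharan, 2012). Raghavan et al. (2018) similarly separate small and large gaps to obtain $\widetilde O(T^{1/3})$ Bayesian regret for LinUCB with perturbed contexts. Here the prices force a margin for all parameters, and the task is to find its worst exponent. Our kernel argument quantifies the Wronskian method from Borel's proof of Picard's theorem.

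## 3 Cost-Aware Contextual MAB

**Interaction protocol.** At step $t\le T$, a context $x_t$ is drawn independently from a law $p_0$ on the unit ball of $\mathbb R^d$. The learner adaptively pulls arms from $\mathcal A$, at most $\tau_{\max}$ times, and ends the step with the null action $a_0$. A pull of $a$ costs $c_a$ and independently succeeds with probability
$$q_a(x_t)=\mu(f_a(x_t)),\qquad \mu(z)=(1+e^{-z})^{-1}.$$
The utility $U_t$ is the indicator of at least one success minus the total cost. We absorb the cost coefficient $\lambda$ of Hu et al. into the known prices $c_a$.

All classes below satisfy $|f_a|\le S$, so $q_a\ge q_0:=\mu(-S)$. Throughout, $q_0^{-1}\log T\le\tau_{\max}<\infty$. This is the same order of budget as in the theorem of Hu et al.

Let $\rho\ge1$ be the smallest ratio $c_b/c_a$ over distinct arms with $c_a\le c_b$. Label the arms so that $c_2=\rho c_1$, and put $S_1=\log(2\max_a c_a/\min_a c_a)$.

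**Assumption 1 (Prices).** There are at least two arms, every $c_a$ lies in $(0,1)\setminus\{1/2\}$, and $c_2<1/2$.

**Remark 1.** An arm with $c_a\ge1$ is never useful. An arm with $c_a=1/2$ and $f_a=0$ ties with the null action everywhere. The five-model price list of Hu et al., at their $\lambda=0.01$, satisfies Assumption 1 with $\rho\approx1.17$.

**Losses and regret.** Define
$$\ell_a=c_a/q_a=c_a(1+e^{-f_a}),\qquad \ell_{a_0}=1,\qquad \ell^\star=\min_{a\in\mathcal A\cup\{a_0\}}\ell_a,\qquad \Delta_a=\ell_a-\ell^\star .$$
The unlimited-budget oracle has utility $1-\ell^\star(x)$ (Hu et al., Proposition 1). As in their analysis, we set
$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\big(1-\ell^\star(x_t)-U_t\big).$$

**Proposition 1 (Regret identity).** *Let $w_t$ be the first arm to succeed at step $t$, with $w_t=a_0$ if none does. Let $P_t$ be the amount spent after that success. Every learner satisfies*
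$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\big(\Delta_{w_t}(x_t)+P_t\big).$$

**The critical price ratio.** Let $\psi(z)=z\mu(-z)$. Since $\psi'(z)=\mu(-z)(1-z\mu(z))$, this function increases strictly up to $z^\star\approx1.278$ and then decreases strictly to $0$. For $v>z^\star$, let $\bar v\in(0,z^\star)$ solve $\psi(\bar v)=\psi(v)$, and set
$$\rho^\star(v)=\mu(v)/\mu(\bar v).$$
Set $\rho^\star(v)=1$ for $v\le z^\star$. As $v$ grows, $\bar v$ decreases to $0$. Hence $\rho^\star$ increases continuously and strictly from $1$ towards $2$ on $[z^\star,\infty)$. For example, $\rho^\star(3)\approx1.63$ and $\rho^\star(5)\approx1.92$.

**Proposition 2 (Tie curve).** *Suppose $c_b=rc_a$ with $r\ge1$, and define*
$$\phi(v)=-\log(r-1+re^{-v}),\qquad \chi(v)=\phi(v)-v\phi'(v).$$

1. *For logits in $[-S,S]$, the quantities $\ell_b-\ell_a$ and $f_a-\phi(f_b)$ have the same sign. They agree up to positive factors depending only on $S$ and the prices.*
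2. *If $r>1$, then $0<\phi'<1$, $\phi''<0$, and $v-\phi(v)>\log r$.*
3. *If $r\ge2$, then $\chi<0$ everywhere. If $1<r<2$, then $\chi$ has exactly one zero $v_r$ and is negative to its left. This zero satisfies $v_r>z^\star$, $\rho^\star(v_r)=r$ and $0<\phi(v_r)<v_r$.*

Thus two arms tie on the curve $f_a=\phi(f_b)$. A zero of $\chi$ is a point whose tangent line passes through the origin. Both propositions are proved in Appendix A.

## 4 The Minimax Regret

For a class of instances, $\mathfrak R_T$ denotes the infimum over all learners of the worst-case regret. Learners may switch models within a step and may keep pulling after a success. The symbols $\lesssim$ and $\gtrsim$ hide constants, and tildes also hide powers of $\log T$. None of our lower bounds loses a logarithm.

### 4.1 Linear Logits

**Definition 1 (Diffuse contexts).** The law $p_0$ is *$M$-diffuse* if, for every linear map $A:\mathbb R^d\to\mathbb R^2$, there is a random vector $Z\in\mathbb R^2$ such that
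$$p_0(Ax\in E)\le M\,\mathbb P(sZ\in E)\quad\text{for all Borel }E,$$
where $s$ is uniform on $[0,1]$ and independent of $Z$.

A density at most $M_0$ times the uniform density on the ball is $M_0d$-diffuse, by polar coordinates. Bounded densities on the unit sphere are also diffuse when $d\ge4$, since their planar orthogonal projections have uniformly bounded densities.

**Theorem 1 (Three regimes).** *Fix prices satisfying Assumption 1, $S>S_1$ and $M\ge2$. Consider all $M$-diffuse $p_0$ and all logits $f_a(x)=\theta_a^\top x$ with $\|\theta_a\|\le S$. For $T\ge Cd^6$,*
$$\mathfrak R_T=\begin{cases}\widetilde\Theta(d^{1/2}T^{1/2}),&\rho=1,\\[2pt] \widetilde\Theta(d^{3/5}T^{2/5}),&1<\rho<\rho^\star(S),\\[2pt] \widetilde\Theta(d^{2/3}T^{1/3}),&\rho>\rho^\star(S).\end{cases}$$
*The constant $C$ and the hidden constants depend only on the prices, $S$ and $M$.*

The two new exponents do not depend on a specially chosen context law, and $2/5$ persists when intercepts are added.

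**Theorem 2 (Every density).** *Fix prices satisfying Assumption 1 with $\rho>1$. Fix any $p_0$ with a bounded density on the ball, which the learner may know. For every sufficiently large $S$, the following hold as $T\to\infty$, with constants that may depend on $d$ and $p_0$.*

*(a) For $f_a(x)=\theta_a^\top x$ with $\|\theta_a\|\le S$, we have $\mathfrak R_T=\widetilde\Theta(T^{2/5})$ if $\rho<2$, and $\mathfrak R_T=\widetilde\Theta(T^{1/3})$ if $\rho\ge2$.*

*(b) For $f_a(x)=\theta_a^\top x+\theta_a^0$ with $\|\theta_a\|\ge1$ and $\|\theta_a\|+|\theta_a^0|\le S$, we have $\mathfrak R_T=\widetilde\Theta(T^{2/5})$.*

**Remark 2 (Consequence for PromptWise).** Take as given the confidence bound that Hu et al. derive for their Algorithm 2 under their covariance assumption, and let $\tau_{\max}=\Theta(\log T)$. It bounds the gap of the chosen arm by $\widetilde O(\sqrt d)\|x_t\|_{V_{a_t}^{-1}}$, so the squared gaps sum to $\widetilde O(d^2)$. Gaps above $\epsilon$ therefore sum to $\widetilde O(d^2/\epsilon)$. Inequality (1) below then gives $\widetilde O(d^{6/5}T^{2/5})$ and $\widetilde O(d^{4/3}T^{1/3})$, plus the initial exploration, in the last two regimes of Theorem 1. Their algorithm thus attains the optimal power of $T$.

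### 4.2 Extension to Kernel Methods

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp(-\|x-y\|^2/2\sigma^2)$ on $\mathbb R^d$, for a fixed $\sigma>0$. Its functions can follow the tie curve to high order, but doing so requires a large norm.

**Theorem 3 (RBF logits).** *Fix prices satisfying Assumption 1, with no ratio between the prices of two distinct arms equal to $1$ or $2$. There are $\kappa_1,\kappa_2,S_0>0$, depending only on $d$ and the prices, with the following property. For every $S\ge S_0$ and every $p_0$ with a bounded density on the ball, the class $\|f_a\|_{\mathcal H}\le S$ satisfies*
$$T^{\frac12-\kappa_1S^{-4/d}}\ \le\ \mathfrak R_T\ \le\ T^{\frac12-\kappa_2S^{-4/d}}$$
*for all sufficiently large $T$.*

**Overview of the proofs.** If near-ties of size $\eta$ always have probability $O(\eta^\gamma)$, then regret $\widetilde O(T^{1/(2+\gamma)})$ is attainable. Conversely, suppose an arm is never strictly best but comes within $\eta$ of the best with probability $\Omega(\eta^\gamma)$. Then deciding whether it is useful costs $\Omega(T^{1/(2+\gamma)})$. Appendix B proves these two statements and finds the worst $\gamma$ in each class.

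## 5 Conclusion

For diffuse embeddings, unequal prices make the logistic CA-CMAB easier in the worst case. The best exponent is set by how closely the logits can follow the tie curve.

The results have several limits. They do not cover discrete embeddings, where exact ties can have positive probability. The constants depend on $S$ and on the prices, and we have not optimized them. Theorem 3 uses compactness and gives no explicit starting horizon.

We leave open the boundary $\rho=\rho^\star(S)>1$ in Theorem 1 and the price ratio $2$ in Theorem 3. A constant round budget is also open, since it changes both the oracle and the tie curve.

## A Proofs in Section 3

*Proof of Proposition 1.* Let $n_{t,a}$ count the pulls of $a$ at step $t$ that are not preceded by a success in that step. Each succeeds with conditional probability $q_a(x_t)$, so
$$\mathbb P(w_t=a\mid x_t)=q_a(x_t)\,\mathbb E[n_{t,a}\mid x_t].$$
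Also $1-U_t=\mathbf 1[w_t=a_0]+\sum_ac_an_{t,a}+P_t$. Hence $\mathbb E[1-U_t]=\mathbb E[\ell_{w_t}(x_t)+P_t]$. Subtract $\mathbb E\,\ell^\star(x_t)$ and sum over $t$. ∎

*Proof of Proposition 2.* Part 1 follows from $\ell_b-\ell_a=c_a(e^{-\phi(f_b)}-e^{-f_a})$. Part 2 follows from
$$\phi'(v)=\frac{re^{-v}}{r-1+re^{-v}},\qquad \phi''=-\phi'(1-\phi'),\qquad v-\phi(v)=\log\big(r+(r-1)e^v\big).$$

For part 3, let $u=\phi(v)<v$, so that $\mu(v)=r\mu(u)$. Logarithmic differentiation gives $\mu(-v)=\mu(-u)\phi'(v)$, and therefore
$$\mu(-u)\chi(v)=\psi(u)-\psi(v).$$
This vanishes exactly when $v>z^\star$ and $u=\bar v$, that is, when $\rho^\star(v)=r$. There is one such $v$ if $r<2$ and none otherwise. The signs follow from $\chi(0)=-\log(2r-1)<0$. ∎

## B Proofs in Section 4

### B.1 Upper Bound from a Margin

A class has *margin exponent* $\gamma$ if $p_0(|\ell_a-\ell_b|\le\eta)\lesssim\eta^\gamma$, uniformly over the class, over $\eta>0$, and over distinct actions $a,b$, including $a_0$. It suffices to check small $\eta$. Exponent $0$ always holds.

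Our learner chooses one action $a_t$ per step. If it is an arm, the learner pulls it until success or the end of the budget. The budget runs out without success with probability at most $(1-q_0)^{\tau_{\max}}\le1/T$. Write $\Delta_t=\Delta_{a_t}(x_t)$. By Proposition 1, for every $\epsilon>0$,
$$\mathrm{Regret}(T)\lesssim1+T\epsilon^{1+\gamma}+\mathbb E\sum_t\Delta_t\mathbf 1[\Delta_t>\epsilon].\tag{1}$$

**Lemma 1 (Large gaps).** *Suppose $f_a(x)=\theta_a^\top x$ in dimension $D\le T$, with $\|x\|\le1$ and $\|\theta_a\|\le S$. There is a learner of this form, whose choices use only the first reward of each step, such that for all $\epsilon>0$,*
$$\mathbb E\sum_t\Delta_t\mathbf 1[\Delta_t>\epsilon]=\widetilde O(D/\epsilon+D^{5/2}).$$

*Proof.* **The learner.** Let $L=\log(2T)$, $J=\lceil\log_2T\rceil$, $\epsilon_j=2^{-j}$, and $\beta=CL^{3/2}$ for a large constant $C$. For each arm $a$ and level $j\le J$, keep a pilot sample and a main sample. Let $W_{a,j}$ and $V_{a,j}$ be their respective matrices $I+\sum xx^\top$.

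At step $t$, let $B_1$ contain all actions. For $j=1,\dots,J$, do the following until an action is chosen.

1. If an arm $a\in B_j$ has $\|x_t\|^2_{W_{a,j}^{-1}}>\epsilon_jD^{-3/2}$, choose it. Add $x_t$ and the first reward $y_t$ to its pilot sample.
2. Otherwise, if an arm $a\in B_j$ has $\|x_t\|_{V_{a,j}^{-1}}>\epsilon_j$, choose it. Let $\tilde\theta$ maximize its pilot likelihood over $\|\theta\|\le S$, and put $z_t=\tilde\theta^\top x_t$. Add $x_t$ and $\tilde y_t=z_t+(y_t-\mu(z_t))/\mu'(z_t)$ to its main sample.
3. Otherwise, predict the logit of each arm in $B_j$ by $x_t^\top V_{a,j}^{-1}\sum_ix_i\tilde y_i$, clipped to $[-S,S]$. Let $\hat\ell_a$ be the resulting loss, with $\hat\ell_{a_0}=1$. Keep in $B_{j+1}$ the actions within $2\beta\epsilon_j$ of $\min_{a\in B_j}\hat\ell_a$.

If no action has been chosen, choose any member of $B_{J+1}$.

**Sample sizes.** Adding $x$ multiplies $\det V$ by $1+\|x\|_{V^{-1}}^2$, and each determinant is at most $(1+T)^D$. Thus at level $j$, a pilot sample has size $O(D^{5/2}L/\epsilon_j)$ and a main sample has size $O(DL/\epsilon_j^2)$.

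**Independence.** Given the contexts, draw an independent table of first rewards for each level and sample type. The destination of a reward is fixed before it is seen, so reading from these tables gives the correct law. By induction on $j$, membership in the level-$j$ samples depends only on the contexts and on the tables of lower levels. Condition on these. The Hoeffding bounds below then hold simultaneously, by a union bound, with probability at least $1-1/T$.

**Pilot accuracy.** Fix an arm, level and time, and drop their indices. Let $\mathcal L$ be the pilot negative log-likelihood. Each coordinate of $W^{-1/2}\nabla\mathcal L(\theta)$ is a weighted sum of independent centered Bernoulli variables, with squared weights summing to at most one. Hence $\|\nabla\mathcal L(\theta)\|^2_{W^{-1}}\lesssim DL$.

On the parameter ball, $\nabla^2\mathcal L\succeq\mu'(S)(W-I)$. Since $\mathcal L(\tilde\theta)\le\mathcal L(\theta)$,
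$$\tfrac12\mu'(S)\big(\|\tilde\theta-\theta\|_W^2-4S^2\big)\le\|\nabla\mathcal L(\theta)\|_{W^{-1}}\|\tilde\theta-\theta\|_W .$$
So $\|\tilde\theta-\theta\|_W^2\lesssim DL$. A main-sample point $x_i$ did not trigger rule 1, so $|z_i-\theta^\top x_i|^2\lesssim L\epsilon_j/\sqrt D$. Condition also on the pilot tables of level $j$. Taylor's formula gives
$$|\mathbb E\tilde y_i-\theta^\top x_i|\lesssim L\epsilon_j/\sqrt D .$$

**Prediction accuracy.** In rule 3, the weights $x_t^\top V^{-1}x_i$ have squares summing to at most $\epsilon_j^2$. The prediction error has three parts:

- The ridge bias is $|x_t^\top V^{-1}\theta|\le S\epsilon_j$.
- The noise is $O(\sqrt L\,\epsilon_j)$, by Hoeffding's inequality.
- The Taylor bias is $O(\epsilon_j\cdot\sqrt{DL}/\epsilon_j\cdot L\epsilon_j/\sqrt D)=O(L^{3/2}\epsilon_j)$, by Cauchy–Schwarz and the sample size bound.

Thus $|\hat\ell_a-\ell_a|\le\beta\epsilon_j$. An optimal action always survives, and every action in $B_j$ has gap at most $8\beta\epsilon_j$.

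**Summing the gaps.** Rule 1 contributes $O(\beta D^{5/2}L)$ per level. Rule 2 contributes $O(\beta DL/\epsilon_j)$ at level $j$, and only levels with $8\beta\epsilon_j>\epsilon$ count. These sum to $O(\beta^2DL/\epsilon)$. Steps that pass all levels contribute $O(\beta)$ in total, and the failure event contributes $O(1)$. ∎

Taking $\epsilon=(D/T)^{1/(2+\gamma)}$ in (1) gives
$$\mathrm{Regret}(T)=\widetilde O\Big(D^{\frac{1+\gamma}{2+\gamma}}\,T^{\frac1{2+\gamma}}+D^{5/2}\Big).\tag{2}$$

### B.2 Lower Bound from a Contact

For a base instance with logits $f_a$, define $G=\ell_2-\min_{a\ne2}\ell_a$, where the minimum includes $a_0$.

**Lemma 2 (Contact).** *Let $X_1,\dots,X_n$ partition the support of $p_0$. Let $h$ be a function with $|h|\le1$, and let $b\in(0,1]$ and $\gamma\ge0$. Suppose that*

*(i) $G\ge0$ on the support, and $h\ge b$ wherever $G\le b$ on the support;*

*(ii) $p_0(X_i\cap\{G\le\eta\})\ge b\eta^\gamma/n$ for all $i$ and all $\eta\in(0,b]$.*

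*Put $\epsilon=C(n/T)^{1/(2+\gamma)}$. For $\xi\in\{\pm1\}^n$, form an instance by replacing $f_2$ with $f_2+\epsilon\xi_ih$ on $X_i$. If $\epsilon$ is sufficiently small and all logits lie in $[-S,S]$, every learner has*
$$\mathrm{Regret}(T)\gtrsim n^{\frac{1+\gamma}{2+\gamma}}\,T^{\frac1{2+\gamma}}$$
*on one of these instances. All constants depend only on $b,\gamma,S$ and the prices.*

*Proof.* **The perturbed gaps.** On $[-S,S]$ we have $c_2e^{-S}\le-\partial\ell_2/\partial f_2\le e^S$. Put $\alpha=bc_2e^{-S}/2$.

If $\xi_i=-1$, the perturbed $G$ is at least $\alpha\epsilon$ throughout $X_i$. Indeed, it is at least $2\alpha\epsilon$ where $G\le b$, and at least $b-e^S\epsilon$ elsewhere.

If $\xi_i=+1$, the perturbed $G$ is at most $-\alpha\epsilon$ on $Y_i=X_i\cap\{G\le\alpha\epsilon\}$. Choose $C^{2+\gamma}=1/(b\alpha^\gamma)$ and require $\epsilon\le1/4$. Then $Tp_0(Y_i)\ge\epsilon^{-2}\ge16$.

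**One coordinate.** Fix all signs except $\xi_i$, and use superscripts $\pm$ for its two values. Let $R^\pm$ be the contribution of contexts in $X_i$ to Proposition 1. Let $N$ count all pulls of arm 2 in $X_i$.

Under the minus sign, a pull of arm 2 before success contributes $q_2\Delta_2\ge q_0\alpha\epsilon$ in expectation. A pull after success contributes $c_2=q_2\ell_2\ge q_0\alpha\epsilon$. Hence $R^-\ge q_0\alpha\epsilon\,\mathbb E^-N$. If $\mathbb E^-N\ge\epsilon^{-2}/4$, this gives $R^-\ge q_0\alpha/(4\epsilon)$.

Suppose instead that $\mathbb E^-N<\epsilon^{-2}/4$. Bernoulli laws whose logits differ by at most $2\epsilon$ have divergence at most $\epsilon^2/2$. By the chain rule, the two laws of the history have divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $E$ be the event that at least $\epsilon^{-2}/4$ steps have $x_t\in Y_i$ and $w_t=2$. By Chebyshev's inequality, at least $\epsilon^{-2}/2$ contexts fall in $Y_i$, except with probability $1/4$. Therefore
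$$R^-+R^+\ge\frac{\alpha}{4\epsilon}\Big(\mathbb P^-(E)+\mathbb P^+(E^c)-\frac14\Big)\ge\frac{\alpha}{8\epsilon}.$$

**Averaging.** In both cases $R^-+R^+\ge q_0\alpha/(8\epsilon)$. Summing over $i$ and averaging over $\xi$ gives regret at least $q_0\alpha n/(16\epsilon)$. ∎

In the lower bounds below, $\phi$ and $\chi$ refer to the ratio $\rho$, and $g=f_1-\phi(f_2)$. Always $G\ge\ell_2-\ell_1$, which is comparable to $g$ by Proposition 2. We also use the following fact for continuous logits:
$$\text{if } g=0,\ f_2\ge0\ \text{and } f_a=-S_1\ (a\ge3)\ \text{at a point, then } G=\ell_2-\ell_1\text{ near it.}\tag{3}$$
Indeed, at that point $\ell_1=\ell_2\le2c_2<1$, while $\ell_a>2\max_jc_j$ for $a\ge3$.

### B.3 Proof of Theorem 1

**Margin between two arms.** Let $c_b=rc_a$ with $r>1$, and let $\phi,\chi$ correspond to $r$. By Proposition 2 and Definition 1, it suffices to bound the length of
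$$E=\{s\in[0,1]:\ |\beta s|\le S,\ |g(s)|\le\eta\},\qquad g(s)=\alpha s-\phi(\beta s),$$
uniformly over $\alpha,\beta\in\mathbb R$. The function $g$ is convex and satisfies
$$sg'(s)=g(s)+\chi(\beta s).\tag{4}$$

If $r>\rho^\star(S)$, then $|\chi|$ is bounded below on $[-S,S]$. For small $\eta$, (4) gives $|g'|\gtrsim1$ on $E$. Lemma 5 then gives $|E|\lesssim\eta$.

For arbitrary $r>1$, the same argument applies when $|\beta|\le1$, because $\chi$ has no zero in $[-1,1]$. When $|\beta|>1$, we have $g''\ge\min_{[-S,S]}|\phi''|>0$ on the relevant interval. Lemma 5 then gives $|E|\lesssim\sqrt\eta$.

**Margin against the null action.** The quantity $|\ell_a-1|$ is comparable to $|f_a-z_a|$, where $z_a=\mu^{-1}(c_a)\ne0$. For $\eta\le|z_a|/2$, the set $\{s\in[0,1]:|\alpha s-z_a|\le\eta\}$ is empty unless $|\alpha|\ge|z_a|/2$. Its length is therefore at most $4\eta/|z_a|$.

The three regimes thus have margin exponents $\gamma=0,\frac12,1$. The upper bounds follow from (2), whose last term is absorbed when $T\ge d^6$.

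**Hard contexts.** Fix a small $\zeta\in(0,1)$. Let $\omega_1,\dots,\omega_d$ be unit vectors with Gram matrix $\Gamma=(1-\zeta)\mathbf 1\mathbf 1^\top+\zeta I$. Take $x=s\omega_i$, where $s$ is uniform on $[1/2,1]$ and $i$ is independently uniform on $\{1,\dots,d\}$. This law is $2$-diffuse. Let $X_i$ be its $i$th segment, and let $h=s$.

The vector $\theta$ with $\theta^\top\omega_i=y_i$ for all $i$ has norm $\|y\|_{\Gamma^{-1}}$. For $y=\vartheta\mathbf 1+\epsilon\xi$, this gives
$$\|\theta\|\le\frac{|\vartheta|}{\sqrt{1-\zeta}}+\epsilon\sqrt{d/\zeta}.\tag{5}$$

**Hard logits.** Take $f_a=\vartheta_as$, with $\vartheta_a=-S_1$ for $a\ge3$, and choose the other two slopes as follows.

| Regime | $\vartheta_1$ | $\vartheta_2$ | $g(s)$ on $[1/2,1]$ | $\gamma$ |
|---|---|---|---|---|
| $\rho=1$ | $0$ | $0$ | $0$ | $0$ |
| $1<\rho<\rho^\star(S)$ | $\phi(v_\rho)$ | $v_\rho$ | $0\le g(s)\lesssim(1-s)^2$ | $1/2$ |
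| $\rho>\rho^\star(S)$ | $\phi(0)$ | $0$ | $(1-s)\log(2\rho-1)$ | $1$ |

In the middle row, $g$ is convex and $g(1)=0$, while (4) gives $g'(1)=\chi(v_\rho)=0$. In every row, (3) applies at $s=1$. So conditions (i) and (ii) of Lemma 2 hold with $n=d$ and a constant $b$ independent of $d$.

All slopes satisfy $|\vartheta_a|<S$, because $v_\rho<S$ in the middle row and $\log(2\rho-1)<S_1<S$. Fix $\zeta$ so that the first term of (5) is below $S$ for every arm. For $T\ge Cd^6$ with $C$ large, the second term is small enough that every instance belongs to the class. Lemma 2 gives the three lower bounds. ∎

### B.4 Proof of Theorem 2

**Upper bounds.** Part (a) follows from the margins in B.3, since $\rho^\star(S)<2$ for every $S$.

For part (b), take arms with $c_b>c_a$ and restrict $f_a-\phi(f_b)$ to a chord of the ball parallel to $\theta_b$. Its second derivative is $\|\theta_b\|^2|\phi''(f_b)|\gtrsim1$. Lemma 5 and Fubini's theorem give margin exponent $1/2$ for this pair. The set $\{|f_a-z_a|\le\eta\}$ is a slab of width at most $2\eta$, which handles the null action. Apply (2) with features $(x,1)/\sqrt2$, using the norm bound $\sqrt2S$ in Lemma 1.

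**Lower bounds.** Apply Lebesgue differentiation to a one-dimensional marginal of $p_0$. It gives a unit vector $e$ and $s_0\in(0,1)$ such that $s=e^\top x/s_0$ satisfies $p_0(|s-1|\le\eta)\gtrsim\eta$ for small $\eta$. We use Lemma 2 with $n=1$. The base logits below do not depend on $S$, so they and their perturbations are admissible once $S$ is large.

*Part (a), $\rho<2$.* Use the middle row of the table, with $h=e^\top x$. The function $g$ is strictly convex and has minimum $g(1)=0$. So $G\ge0$ everywhere, and $G$ is bounded below by a positive constant on $s\le1/2$. This gives (i), and (3) gives (ii) with $\gamma=1/2$.

*Part (a), $\rho\ge2$.* Take $f_a=z_as$ for every arm, where $z_a=\mu^{-1}(c_a)$, and $h=e^\top x$. Here $z_2<0$ and $z_1=\phi(z_2)$. For $s\ge1$, we have $G\ge\ell_2-1\ge0$. For $s\le1$, convexity and $g'(1)=\chi(z_2)<0$ give $g(s)\ge|\chi(z_2)|(1-s)$. This proves (i). All losses equal $1$ at $s=1$, so $G\lesssim|s-1|$. This gives (ii) with $\gamma=1$.

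*Part (b).* Take $h=1$ and
$$f_1=\phi(0)+(s-1),\qquad f_2=(s-1)/\phi'(0),\qquad f_a=-S_1+(s-1)\quad(a\ge3).$$
All slopes in $x$ have norm at least one. Again $g$ is convex with $g(1)=g'(1)=0$, and (3) applies. Lemma 2 holds with $\gamma=1/2$. ∎

### B.5 Proof of Theorem 3

Rescale so that $\sigma=1$. The contexts then lie in a ball of radius $1/\sigma$. We use two standard descriptions of $\mathcal H$.

First, the functions $e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$, form an orthonormal basis (Steinwart et al., 2006). Second, with the unitary Fourier transform, $\|f\|_{\mathcal H}^2=(2\pi)^{-d/2}\int|\hat f(\omega)|^2e^{\|\omega\|^2/2}\,d\omega$ (Wendland, 2005, Theorem 10.12). Consequently the norm is translation invariant, and each $f\in\mathcal H$ has an entire extension with
$$|f(z)|\le\|f\|_{\mathcal H}\,e^{\|\operatorname{Im}z\|^2},\qquad \int_{\mathbb R^d}f^2\le(2\pi)^{d/2}\|f\|^2_{\mathcal H}.\tag{6}$$

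The main step shows that a tie of high order keeps the logits away from $(0,0)$ over a long distance. The integral bound in (6) then limits the order.

**Lemma 3 (Propagation).** *Let $\phi$ correspond to a ratio $r>1$ with $r\ne2$. There are $\eta,C_0>0$, depending only on $r$, such that the following holds. Let $u,v$ be entire, real on the real axis, and bounded by $e^N$ on $|z|\le20$, where $N\ge1$. If $u-\phi(v)$ vanishes at $0$ to order at least $k\ge C_0N$, then $|u|+|v|\ge\eta$ on $[-1/2,1/2]$.*

*Proof.* Put $\delta=r-1$. Choose $\eta\le\min(1,\frac12\log r)$ with $3\eta<|\log\delta|$. If $\delta<1$, also require $\operatorname{Re}e^{-y}\ge(1+\delta)/2$ for all complex $|y|\le3\eta$. It suffices to show that $|u|\ge\eta$ or $v-u\ge\frac12\log r$ on the segment.

We repeatedly use Schwarz's lemma: a holomorphic function bounded by $B$ on a disc, with a zero of order at least $k$ at its center, is bounded by $2^{-k}B$ on the disc of half the radius. Call $f$ *flat* if $|f-f(0)|\le\eta$ on the unit disc.

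**Case 1: $v-u$ is flat.** Since $v(0)-u(0)>\log r$, we get $v-u\ge\frac12\log r$ on the segment.

**Case 2: $v$ is flat.** On the strip $|\operatorname{Im}y|\le1$ we have $\operatorname{Re}e^{-y}>0$, so $\phi$ is holomorphic there with $|\phi'|\le1$. Thus $u-\phi(v)$ is holomorphic and bounded by $3e^N$ on the unit disc. For large $C_0$, Schwarz's lemma bounds it by $\frac12\log r$ on the segment. Now use $v-\phi(v)>\log r$.

**Case 3: $u$ is flat.** If $|u(0)|\ge2\eta$, we are done. Otherwise $|u|\le3\eta$ on the unit disc. Since $u(0)=\phi(v(0))<-\log\delta$, the choice of $\eta$ forces $\delta<1$. Then
$$\phi^{-1}(u)=\log r-\log(e^{-u}-\delta)$$
is holomorphic on the unit disc and bounded by a constant. The function $v-\phi^{-1}(u)$ vanishes to order at least $k$. For large $C_0$, it is therefore bounded by $\frac12\log r$ on the segment. Now use $\phi^{-1}(u)-u>\log r$.

**Case 4: none of the three is flat.** Put $w=v'-u'$. Each of $u',v',w$ has modulus at least $\eta$ somewhere in the unit disc. By Cauchy's estimate, each is bounded by $2e^N$ on $|z|\le19$. Apply Lemma 6 to all three. The exceptional discs have total diameter at most $3/5$, so some circle centered at $0$, with radius in $[1,2]$, avoids them all. On this circle,
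$$e^{-C_1N}\le|u'|,\ |v'|,\ |w|\le2e^N,\tag{7}$$
where $C_1$ depends only on $r$.

The function $F=\delta+re^{-v}-e^{-u}$ vanishes at $0$ to order at least $k$. Direct differentiation gives
$$e^u\big(v'F''+((v')^2-v'')F'\big)=u''v'-u'v''+u'v'w=:Q.$$
The left side shows that $Q$ vanishes to order at least $k-2$. The right side shows that $|Q|\le4e^{3N}$ on $|z|\le4$. Hence $|Q|\le16e^{3N}2^{-k}$ on $|z|\le2$. Moreover,
$$\frac Q{u'w}=\frac{u''}{u'}-\frac{w'}w+v',\qquad \frac Q{v'w}=\frac{v''}{v'}-\frac{w'}w+u'.$$

These are the logarithmic derivatives of $u'e^v/w$ and $v'e^u/w$. For large $C_0$, both have modulus at most one on the circle. Thus $\log|u'/w|+\operatorname{Re}v$ and $\log|v'/w|+\operatorname{Re}u$ vary by at most $4\pi$ along it. By (7), $\operatorname{Re}u$ and $\operatorname{Re}v$ vary by at most $C_2N$ along it, with $C_2$ depending only on $r$. The maximum principle extends this bound to the unit disc.

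Finally, consider $e^uF=\delta e^u+re^{u-v}-1$. At $0$, its first two terms are positive and sum to one. So $|e^uF|\le1+e^{2C_2N}$ on the unit disc. For large $C_0$, Schwarz's lemma gives $|e^uF|\le\sqrt r-1$ on the segment. There $re^{u-v}\le\sqrt r$, which means $v-u\ge\frac12\log r$. ∎

**Lemma 4 (Order of a tie).** *Let $\phi$ be as in Lemma 3, and let $z_a\ne0$. Suppose $\|u\|_{\mathcal H},\|v\|_{\mathcal H}\le S$ with $S\ge2$. At every point, each of $u-\phi(v)$ and $u-z_a$ has a nonzero derivative of order at most $CS^{4/d}$, where order zero is allowed. The constant $C$ depends only on $d$, $r$ and $z_a$.*

*Proof.* Suppose all derivatives of $u-\phi(v)$ of order below $k$ vanish at $x_0$. Take $R\ge1$, and put $N=400R^2+\log S$. For each unit vector $e$, (6) bounds the functions $z\mapsto u(x_0+Rze)$ and $z\mapsto v(x_0+Rze)$ by $e^N$ on $|z|\le20$.

If $k\ge C_0N$, Lemma 3 gives $|u|+|v|\ge\eta$ throughout the ball of radius $R/2$ around $x_0$. The integral bound in (6) then forces $R^d\le C'S^2$, where $C'\ge1$ depends only on $d$ and $r$. Choosing $R=(2C'S^2)^{1/d}$ therefore shows that $k<C_0N\le CS^{4/d}$.

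For $u-z_a$, Schwarz's lemma replaces Lemma 3. It gives $|u-z_a|\le2^{-k}(e^N+|z_a|)$ on the same ball. If $k$ exceeds a large multiple of $N$, then $|u|\ge|z_a|/2$ there, and the argument ends in the same way. ∎

*Proof of Theorem 3.* **Margin.** Let $k\ge1$ be an integer of order $S^{4/d}$ bounding the orders in Lemma 4 for all arms and all pairs of arms. By weak compactness, (6) and Montel's theorem, the ball of radius $S$ in $\mathcal H$ is compact for locally uniform convergence of all derivatives.

Let $g$ be either function in Lemma 4. Each triple $(u,v,x_0)$ admits a unit vector $e$ and $j\le k$ with $\partial_e^jg(x_0)\ne0$. This derivative stays bounded away from zero for all nearby $(u,v)$ and all $x$ in a small ball around $x_0$. On that ball, Lemma 7 and Fubini's theorem give $\mathrm{vol}\{|g|\le\eta\}\lesssim\eta^{1/k}$ for small $\eta$. If $j=0$, the set is empty for small $\eta$.

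Finitely many such neighborhoods cover all triples with $x_0$ in the context ball. Since $p_0$ has bounded density, the class has margin exponent $1/k$.

**Upper bound.** Truncate the orthonormal basis at degree $n=O(\log T)$. The resulting feature vector has norm at most one and dimension $D=O(\log^dT)$. Each logit changes by at most
$$S\Big(\sum_{j>n}\sigma^{-2j}/j!\Big)^{1/2}\le T^{-3}.$$

Run the learner of Lemma 1 on these features. Its choices use at most $T$ rewards. They can therefore be coupled to agree with its choices under the truncated logits, except with probability $T^{-2}$. True and truncated gaps differ by $O(T^{-3})$. Applying Lemma 1 with $\epsilon/2$ shows that its bound also holds for the true gaps when $\epsilon\ge1/T$.

Now (1) gives regret
$$\widetilde O\big(T^{1/(2+1/k)}\big)=\widetilde O\big(T^{1/2-1/(4k+2)}\big).$$
For a small enough $\kappa_2$ and large $T$, this is the stated upper bound.

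**Lower bound.** Let $x_0$ be a Lebesgue point at which $p_0$ has positive density. With $y=\|x-x_0\|^2/2$, define
$$h_m(x)=e^{-y}\sum_{j<m}\frac{y^j}{j!},\qquad\text{so that}\qquad0\le1-h_m(x)\le\frac{y^m}{m!}.$$
Expand $h_m$ in the orthonormal basis centered at $x_0$. Using $\binom{2j}j4^{-j}\le(j+1)^{-1/2}$,
$$\|h_m\|_{\mathcal H}^2=\sum_{|\alpha|<m}\ \prod_{i=1}^d\binom{2\alpha_i}{\alpha_i}4^{-\alpha_i}\le(2\sqrt m)^d .$$

Let $m$ be the largest integer with $\phi(0)^2(2\sqrt m)^d\le S^2$. For large $S$, it is at least a constant multiple of $S^{4/d}$. Take
$$f_1=\phi(0)h_m,\qquad f_2=0,\qquad f_a=-S_1h_1\quad(a\ge3),\qquad h=h_1 .$$
Since $\|h_1\|_{\mathcal H}=1$, these logits and their small perturbations are admissible when $S\ge S_1$. Also $e^{-2/\sigma^2}\le h\le1$ on the context ball.

Here $g=|\phi(0)|(1-h_m)$, so $0\le g\lesssim\|x-x_0\|^{2m}$, and (3) applies at $x_0$. Lemma 2 therefore holds with $n=1$ and $\gamma=d/(2m)$. It gives
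$$\mathfrak R_T\gtrsim T^{1/(2+\gamma)}\ge T^{1/2-d/(8m)} .$$
For a large enough $\kappa_1$ and large $T$, this is the stated lower bound. ∎

### B.6 Auxiliary Lemmas

**Lemma 5.** *Let $g$ be convex and twice continuously differentiable on a compact interval. Let $E=\{|g|\le\eta\}$ and $m>0$. If $|g'|\ge m$ on $E$, then $|E|\le4\eta/m$. If $g''\ge m$, then $|E|\le4\sqrt{\eta/m}$.*

*Proof.* The set $E$ is a union of at most two intervals on which $g$ is monotone and varies by at most $2\eta$. On such an interval of length $L$, the variation is at least $mL$ in the first case and at least $mL^2/2$ in the second. ∎

**Lemma 6** (Minimum modulus; a special case of Levin, 1980, Chapter I, Theorem 11). *There is an absolute constant $H$ with the following property. Suppose $f$ is holomorphic and bounded by $B$ on $|z-z_0|\le17$, with $f(z_0)\ne0$. Then*
$$|f(z)|\ge|f(z_0)|\,\big(|f(z_0)|/B\big)^H$$
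*on $|z-z_0|\le3$, outside a family of discs whose radii sum to at most $1/10$.*

**Lemma 7** (Sublevel sets; Carbery, Christ and Wright, 1999). *For each integer $j\ge1$ there is $C_j$ such that, if a real function $g$ is smooth and $|g^{(j)}|\ge m>0$ on an interval, then $\{|g|\le\eta\}$ has length at most $C_j(\eta/m)^{1/j}$ in that interval.*
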